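# Second-Order Proofs of Gaussian Equivalence for Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian equivalence is the statement that a learner trained on the outputs of a neural network behaves as if those outputs were Gaussian with the same covariance. It is a theorem for one random layer, and it has been conjectured for deep generators and deep random features. We prove it for networks of any fixed depth with smooth activations and *arbitrary* weights of bounded spectral norm. The argument has two steps. First, we use the Hessian formula behind curvature-based robustness certificates to bound the curvature of a network by the largest *average* influence of a neuron. This gives a central limit theorem with optimal rate and no dependence on the widths. Second, we show that the resulting condition on a trained predictor needs to be checked only in the Gaussian model, where it holds automatically for a target with a random readout. For smooth activations and centered features, this proves the conjecture of Schröder, Cui, Dmitriev and Loureiro on deep random features with convex losses and generic learner and target architectures.

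## 1 Introduction

Exact formulas for learning curves are usually derived for Gaussian data. They often remain accurate when the data are produced by a neural network from a Gaussian input. Two questions about this phenomenon have remained open for deep networks.

1. *Which linear functionals of the output are Gaussian?* Goldt et al. [7] gave conditions for one-layer generators. They then used the same property for deep pre-trained generators on the strength of experiments.
2. *Do the training and test errors of convex learning agree with those of the Gaussian model?* Loureiro et al. [9] conjectured this for a wide class of feature maps. Schröder et al. [14] conjectured it for deep random features, with convex losses and a random target network of generic architecture.

For one random layer, it suffices that the readout vector has no large coordinate [8]. With two layers this is false, because a flat readout can isolate a single neuron deep in the network (Section 7.2). Trained weights also offer no randomness to average over.

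In this work, we approach both questions through curvature. To certify adversarial robustness, Singla and Feizi [17] wrote the Hessian of a deep network as a sum over layers. They bounded each term by the spectral norm of a forward Jacobian and the *largest entry* of a backward vector. A function of a Gaussian vector with small curvature is nearly Gaussian [3], so their formula suggests a criterion for Gaussianity. Their worst-case bound on the backward vector is too large for this purpose. We show that under a Gaussian input it can be replaced by the mean of the backward vector, at the cost of a constant factor.

**Table 1.** The two quantities that control a linear functional $f$ of the output.

| | Influence $\iota$ | Alignment $\kappa$ |
|---|---|---|
| Maximum over neurons of | mean derivative of $f$ in the neuron's output | mean overlap of $\nabla f$ with the gradient of the neuron's input |
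| Used for | Gaussianity of $f$ | decoupling $f$ from all other functionals |
| Example where it is needed | Section 7.2 | Section 7.3 |

Our results are as follows.

- We bound the curvature of a deep network by influence and alignment, independently of the widths (Theorem 1).
- We prove that linear functionals of the output are jointly Gaussian up to an error $O(\iota)$ (Theorem 2). This rate is optimal.
- We prove Gaussian equivalence for smooth convex learning whenever the target and the minimizer *of the Gaussian model* have vanishing influence and alignment (Theorem 3).
- We prove Gaussian equivalence for targets with a random readout, for all convex pseudo-Lipschitz losses and all even strongly convex regularizers (Theorem 4). The hidden weights need not be random.

We assume throughout that the activations have two bounded derivatives. ReLU and sign activations are not covered, and Theorem 2 is false for ReLU (Section 7.4).

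## 2 Related work

**One layer.** Goldt et al. [7] and Hu and Lu [8] proved central limit theorems for one-layer features, and [8] derived universality of convex learning. Montanari and Saeed [10] proved universality over parameter sets on which such a theorem is assumed, and verified the assumption for shallow feature maps. Our interpolation of free energies follows their scheme. We add a way to remove the restriction on the parameter set.

**Deep networks.** Random matrix methods give universality for spectra [16] and for ridge regression [14, 15]. Bosch et al. [1] treat regression with deep random features by using the Gaussian weights one layer at a time. Camilli et al. [2] treat Bayes-optimal learning of random networks. Yaakoubi et al. [18] study convex learning with concentrated data and trace failures of universality to the projection of the data on the mean estimator. Our criterion says when such projections of a deep network are Gaussian. The extension of [14] to general convex losses and architectures is still described as a conjecture in [11].

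**Normal approximation.** Most projections of a concentrated vector are Gaussian [4], but this does not identify which ones. We use Chatterjee's second-order Poincaré method [3]. Central limit theorems for networks with random weights and fixed inputs, such as [5], concern the opposite source of randomness.

## 3 Notation

The input $x=a^{(0)}$ is a standard Gaussian vector. An $L$ layer network computes
$$z^{(I)}=W^{(I)}a^{(I-1)}+b^{(I)},\qquad a^{(I)}=\sigma(z^{(I)}),$$
and outputs $z=z^{(L)}\in\mathbb R^{N_L}$. Each neuron may have its own $C^2$ activation. For a constant $\Lambda\ge2$ we assume
$$\|W^{(I)}\|\le\Lambda,\qquad |\sigma'|\le\Lambda,\qquad|\sigma''|\le\Lambda,\qquad \mathbb Ez=0 .$$
Centering fixes the last bias. It is automatic for odd activations without biases. An input covariance of bounded norm can be absorbed into $W^{(1)}$.

Let $\Sigma=\mathbb Ezz^T$ and let $g\sim N(0,\Sigma)$ be independent of $x$. We call $f_w=\langle w,z\rangle$ a *field*. Let $\mathcal N$ be the set of neurons $(I,j)$ with non-affine activation, and put $M=\max(2,|\mathcal N|)$.

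As in [17], $B^{(I)}$ is the Jacobian of $z^{(I)}$ in $x$, and $F^{(K,I)}$ is the Jacobian of $z^{(K)}$ in $a^{(I)}$. The backward vector of $f_w$ is $F_w^{(I)}=(F^{(L,I)})^Tw$. For $\rho\in[0,1]$ we set $x_\rho=\rho x+\sqrt{1-\rho^2}\,\tilde x$, where $\tilde x$ is an independent copy of $x$. The pair $(x,x_\rho)$ is exchangeable.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$, and $\odot$ for the entrywise product. Constants $c,C$ depend only on $L$ and $\Lambda$, and $C_q$ may also depend on $q$.

## 4 Using curvature to compare a network with a Gaussian

We measure the curvature of one field along the gradient of another:
$$\mathcal K(w,u)=\sup_{\rho\in[0,1]}\big\|\nabla^2f_w(x)\,\nabla f_u(x_\rho)\big\|_{L^2}.$$
The next lemma is Chatterjee's argument [3] in the form we need. Appendix A.1 recalls the proof.

**Lemma 1.** *There is a random matrix $\tau=\tau(x)$ with $\|\tau\|\le C$ and $\mathbb E\tau=\Sigma$ such that the following hold.*

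(a) *Let $\Psi$ be $C^2$ with polynomially bounded derivatives, and let $z^t=\sqrt t\,z+\sqrt{1-t}\,g$. For $0<t<1$,*
$$\tfrac{d}{dt}\mathbb E\Psi(z^t)=\tfrac12\,\mathbb E\langle\nabla^2\Psi(z^t),\tau-\Sigma\rangle .$$

(b) $\|u^T(\tau-\Sigma)w\|_{L^2}\le\mathcal K(u,w)+\mathcal K(w,u)$.

(c) *If $s^2=\operatorname{Var}f_w>0$, then $d_{TV}(f_w,N(0,s^2))\le 2s^{-2}\,\mathbb E|w^T(\tau-\Sigma)w|$.*

It therefore remains to bound $\mathcal K$.

## 5 Curvature bounds from average influences

### 5.1 The Hessian of a field

**Lemma 2** (Singla and Feizi [17]).
$$\nabla^2f_w=\sum_{I=1}^{L-1}(B^{(I)})^T\operatorname{diag}\big(F_w^{(I)}\odot\sigma''(z^{(I)})\big)B^{(I)} .$$

This is the product rule applied to $\nabla f_w=(B^{(L)})^Tw$, so it also holds when the activations vary between neurons. For every vector $V$ it gives
$$\|\nabla^2f_w\,V\|^2\le C\sum_{(I,j)\in\mathcal N}\big(F^{(I)}_{w,j}\big)^2\,\big(B^{(I)}V\big)_j^2. \tag{1}$$

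### 5.2 Two layer networks

When $L=2$, the backward vector $(W^{(2)})^Tw$ is deterministic. Then (1) gives $\mathcal K(w,u)\le C\|(W^{(2)})^Tw\|_\infty\|u\|$, which recovers the familiar flatness condition on the readout.

### 5.3 Deep networks

For $L\ge3$ both factors in (1) are random. We keep only their means.

**Definition 1** (Influence, alignment and coherence).
$$\iota(w)=\max_{(I,j)\in\mathcal N}\big|\mathbb EF^{(I)}_{w,j}\big|,\qquad 
\kappa(w)=\max_{(I,j)\in\mathcal N}\ \sup_{\rho\in[0,1]}\big|\mathbb E\langle\nabla z_j^{(I)}(x),\nabla f_w(x_\rho)\rangle\big| .$$
The *coherence* of $w$ is $\Delta(w)=\max\{\iota(w),\kappa(w)\}$.

All three are seminorms bounded by $C\|w\|$. The influence is obtained by averaging back-propagation over inputs.

**Theorem 1.** *For all $u,w\in\mathbb R^{N_L}$,*
$$\text{(a)}\quad\mathcal K(w,u)\le C\,\iota(w)\|u\|,\qquad\qquad\text{(b)}\quad\mathcal K(u,w)\le C\,\Delta(w)\|u\| .$$

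The idea is that the gradient of an entry of $F_w^{(I)}$ involves only the backward vectors of later layers. The Poincaré inequality then controls fluctuations layer by layer, starting from the deterministic last layer. A union bound over neurons would introduce the widths. We avoid it by showing that the $L^q$ norms of the coordinates of any propagated vector are square summable (Lemma 3). Appendix A.2 gives the details.

Lemma 1 and Theorem 1(a) immediately give our answer to the first question.

**Theorem 2.** *Let $w_1,\dots,w_m$ have norm at most $1$, and let $Z$ be a centered Gaussian vector with the covariance of $(f_{w_1},\dots,f_{w_m})$. For every $C^2$ function $\psi$ with bounded second derivatives,*
$$|\mathbb E\psi(f_{w_1},\dots,f_{w_m})-\mathbb E\psi(Z)|\le C\max_a\iota(w_a)\sum_{a,b}\|\partial_{ab}\psi\|_\infty .$$
*For a single field with variance $s^2>0$, we have $d_{TV}(f_w,N(0,s^2))\le C\iota(w)\|w\|/s^2$.*

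## 6 Training on deep features

We now consider a sequence of problems with $n\to\infty$ samples, with $L$ and $\Lambda$ fixed. The learner's features are the first $p$ outputs, and we pad $\theta\in\mathbb R^p$ with zeros. Labels are $y=\eta(\nu)$, where $\nu=(f_{w_1},\dots,f_{w_m})$ and $m$ is fixed.

A learner and a target with different architectures fit this setting: place them side by side and pad with identity neurons. Label noise is an extra input coordinate, carried to the output by identity neurons and used nowhere else. Its coherence is zero.

Given independent samples $(z_i,y_i)$, let $\hat\theta$ minimize
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(\langle\theta,z_i\rangle,y_i)+r(\theta).$$
The *Gaussian model*, marked by a superscript $G$, replaces $z$ by $g$ in both features and labels. We assume the following.

- **(A1)** $N_L\le\Lambda n$ and $\log M=o(n)$.
- **(A2)** $\|w_a\|\le\Lambda$ and $\operatorname{Cov}\nu\succcurlyeq\Lambda^{-1}\mathbf I$.
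- **(A3)** $\eta$ is a fixed Borel function, continuous almost everywhere, with $|\eta(\nu)|\le\Lambda(1+\|\nu\|)$.
- **(A4)** $\ell(s,y)\ge0$ is fixed and convex in $s$. It satisfies $\ell(0,0)\le\Lambda$ and $|\ell(v)-\ell(v')|\le\Lambda(1+\|v\|+\|v'\|)\|v-v'\|$ on $\mathbb R^2$.
- **(A5)** $r:\mathbb R^p\to[0,\infty)$ is $\Lambda^{-1}$-strongly convex and $r(0)=0$.

These cover the square, logistic and hinge losses, sign labels, and the ridge and elastic net penalties. Let $Q(\theta)$ be the covariance matrix of $(f_\theta,\nu)$, and let $\mathcal R_\psi(\theta)=\mathbb E\psi(f_\theta,y)$ be the test error.

**Definition 2** (Gaussian equivalence). *Gaussian equivalence holds if*
$$\min\mathcal L-\min\mathcal L^G,\qquad Q(\hat\theta)-Q(\hat\theta^G),\qquad\mathcal R_\psi(\hat\theta)-\mathcal R^G_\psi(\hat\theta^G)$$
*tend to zero in probability, for every continuous $\psi$ of polynomial growth. For labels in $\{\pm1\}$ we require the same of the misclassification rate, provided $(\hat\theta^G)^T\Sigma\hat\theta^G$ is bounded away from zero with probability tending to one.*

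**Theorem 3.** *Assume (A1)–(A5), that $\partial_s\ell$ is $\Lambda$-Lipschitz in $s$, and that $\Delta(w_a)\to0$ for each $a$. Then $\Delta(\hat\theta)\to0$ in probability if and only if $\Delta(\hat\theta^G)\to0$ in probability. In that case Gaussian equivalence holds.*

We sketch the argument, which is completed in Appendix B. Every predictor is an incoherent vector plus a vector $u$ from a small finite set. By Theorem 1(b), the non-Gaussian field $f_u$ does not interact with incoherent fields. Moving a fraction $\alpha$ of the way toward $u$ therefore separates the two models by only $O(\alpha^2)$. By convexity, any real gain from $u$ would already appear at order $\alpha$. So if $u$ does not help in one model, it does not help in the other.

**Theorem 4.** *Let $z=(\varphi,\varphi_*,\zeta)$, where $\varphi\in\mathbb R^p$ are the learner's features, $\varphi_*\in\mathbb R^k$ are the target's features, and $\zeta$ is the noise coordinate. Suppose $k\ge n/\Lambda$ and $\operatorname{tr}\operatorname{Cov}\varphi_*\ge2k/\Lambda$. Let*
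$$\nu=(\langle\theta_*,\varphi_*\rangle,\zeta),\qquad\theta_*\sim N(0,\mathbf I/k),$$
*with $\theta_*$ independent of the data and shared by both models. If (A1) and (A3)–(A5) hold and $r$ is even, then Gaussian equivalence holds.*

The loss need not be differentiable here. The trace condition says that the target field has non-vanishing variance.

In the deep random features model of [14], all widths are proportional to $n$, the weights are Gaussian and the penalty is ridge. The normalized weights have bounded spectral norm with probability tending to one. Conditioning on them, Theorem 4 proves the conjectured universality for smooth activations and centered features, including tanh and erf networks.

## 7 Examples

### 7.1 The rate is optimal

Let $f=p^{-1/2}\sum_{j\le p}(\sigma(x_j)-\mathbb E\sigma(x_j))$, so that $\iota=p^{-1/2}$. Suppose $\sigma(x_1)$ has variance $s^2$ and third cumulant $c_3\ne0$, as for $\sigma=\cos$. Expanding the characteristic function gives $\mathbb E\sin f\sim-c_3e^{-s^2/2}/(6\sqrt p)$. The Gaussian value is $0$.

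### 7.2 A flat readout is not enough

Let $H$ be an orthogonal matrix with entries $\pm p^{-1/2}$. Take $z=\tanh(H\tanh x)$ and $w=He_1$, so that $\|w\|_\infty=p^{-1/2}$. Write $H\tanh x=w\tanh x_1+\xi$, with $\xi$ independent of $x_1$. Taylor's formula gives
$$f_w=\langle w,\tanh\xi\rangle+\tanh(x_1)\cdot\frac1p\sum_j\tanh'(\xi_j)+O(p^{-1/2}).$$
The average is $O(p^{-1/2})$-Lipschitz in $x$, so it concentrates. Its mean is bounded below because $\mathbb E\xi_j^2\le1$. Every limit law of $f_w$ is therefore that of $c\tanh x_1$ plus an independent variable, with $c>0$. By Cramér's decomposition theorem it is not Gaussian.

### 7.3 Influence alone is not enough for learning

Let $x$ be scalar, $\nu=x$ and $y=\tanh\nu$. Take the single feature $\varphi=\tanh x-cx$ with $c=\mathbb E[x\tanh x]$, the loss $(s-y)^2/2$ and the penalty $\theta^2/2$. The target has $\iota=0$ and $\kappa=1$. In the Gaussian model the feature is independent of the label, so $\hat\theta^G\to0$. In the true model $\hat\theta\to\mathbb E\varphi^2/(1+\mathbb E\varphi^2)>0$.

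### 7.4 Bounded curvature cannot be dropped

We have $\sum_{j\le p}p^{-1/2}\operatorname{ReLU}(x_1/\sqrt p)=\operatorname{ReLU}(x_1)$. Both weight matrices have norm $1$ and every influence equals $p^{-1/2}$, yet the output is not Gaussian.

## 8 Conclusion

We showed that a field of a deep smooth network is nearly Gaussian unless some neuron has a large average influence on it. The proof rests on the layerwise form of the Hessian and uses no randomness in the weights. Combined with convexity, it gives Gaussian equivalence for learning with deep features. Natural next questions concern ReLU networks under an anti-concentration assumption, growing depth, and non-convex learners.

# Appendix

We use the Gaussian Poincaré inequality [12]. For $q\ge2$ and an integrable, locally Lipschitz function $Y$ of a standard Gaussian vector,
$$\|Y-\mathbb EY\|_{L^q}\le C\sqrt q\,\|\nabla Y\|_{L^q}. \tag{2}$$
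For $q=2$ the factor $C\sqrt q$ can be replaced by $1$.

## A Proofs of the curvature results

### A.1 Proof of Lemma 1

Define
$$\tau=\int_0^1\mathbb E[B^{(L)}(x_\rho)\mid x]\;B^{(L)}(x)^T\,d\rho .$$
Clearly $\|\tau\|\le C$. Recall the Gaussian covariance identity
$$\operatorname{Cov}(Y,Y')=\int_0^1\mathbb E\langle\nabla Y(x_\rho),\nabla Y'(x)\rangle\,d\rho .$$
It gives $\mathbb E\tau=\Sigma$. It also gives $\mathbb E[f_u\,\phi(z)]=\mathbb E[u^T\tau\nabla\phi(z)]$ for $C^1$ functions $\phi$ with polynomially bounded gradient.

(a) The derivative equals $\frac12\mathbb E\langle\nabla\Psi(z^t),z/\sqrt t-g/\sqrt{1-t}\rangle$. Apply the last identity to the first term and Gaussian integration by parts to the second.

(b) By the inequalities of Jensen and Minkowski, the left side is at most the supremum over $\rho$ of the standard deviation of $\langle\nabla f_u(x_\rho),\nabla f_w(x)\rangle$. The gradient of this variable in $(x,\tilde x)$ has norm at most
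$$\|\nabla^2f_u(x_\rho)\nabla f_w(x)\|+\|\nabla^2f_w(x)\nabla f_u(x_\rho)\| .$$
Now use (2) with $q=2$ and exchangeability.

(c) We have $\mathbb E[f_w\phi(f_w)]=\mathbb E[w^T\tau w\,\phi'(f_w)]$. The claim is the standard total variation bound of Stein's method under this identity [3]. ∎

### A.2 Proof of Theorem 1

Fix $\rho$ and regard all variables as functions of $(x,\tilde x)$. A *gate* is a matrix $\operatorname{diag}(d)$ with $d=\sigma'(z^{(I)}(x))$ or $d=\sigma'(z^{(I)}(x_\rho))$. Then $\|d\|_\infty\le\Lambda$, and the Jacobian of $d$ has operator norm at most $C$.

A *path product of length $k$* is a matrix $P=A_kD_kA_{k-1}\cdots D_1A_0$, where the $D_i$ are gates and the $A_i$ are deterministic with $\|A_i\|\le\Lambda^2$. The Jacobians of Section 3, their transposes, and products of two of these are path products of length at most $2L$.

**Lemma 3.** *For a path product $P$ of length $k\le2L$, a deterministic vector $v$ and $q\ge2$,*
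$$\sum_j\|(Pv)_j\|_{L^q}^2\le C_q\|v\|^2 .$$

*Proof.* We use induction on $k$, for all $q$ at once. The case $k=0$ is clear. For each $i$ write $P=P_i^+D_iP_i^-$, where both $P_i^\pm$ are shorter than $P$. The product rule gives
$$\|\nabla(Pv)_j\|^2\le C\sum_{i=1}^k\sum_l(P_i^+e_l)_j^2\,(P_i^-v)_l^2 .$$
Apply (2), the triangle inequality in $L^{q/2}$, and Cauchy–Schwarz:
$$\|(Pv)_j-\mathbb E(Pv)_j\|_{L^q}^2\le C_q\sum_{i}\sum_l\|(P_i^+e_l)_j\|_{L^{2q}}^2\,\|(P_i^-v)_l\|_{L^{2q}}^2 .$$
Sum over $j$ using the induction hypothesis for $P_i^+e_l$. Then sum over $l$ using it for $P_i^-v$. Finally, $\sum_j(\mathbb E(Pv)_j)^2\le\mathbb E\|Pv\|^2\le C\|v\|^2$. ∎

We now prove the theorem in three steps.

**Step 1: backward vectors.** We claim that for all $q\ge2$ and $(I,j)\in\mathcal N$,
$$\|F^{(I)}_{w,j}\|_{L^q}\le C_q\,\iota(w). \tag{3}$$
We use downward induction on $I$. For $I=L-1$ the variable is deterministic. For smaller $I$, the product rule gives
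$$\nabla F^{(I)}_{w,j}=\sum_{K=I+1}^{L-1}(B^{(K)})^T\big[F_w^{(K)}\odot\sigma''(z^{(K)})\odot F^{(K,I)}e_j\big].$$
Only neurons in $\mathcal N$ contribute. As in Lemma 3,
$$\|F^{(I)}_{w,j}-\mathbb EF^{(I)}_{w,j}\|_{L^q}^2\le C_q\sum_{(K,l)\in\mathcal N,\ K>I}\|F^{(K)}_{w,l}\|_{L^{2q}}^2\,\|(F^{(K,I)}e_j)_l\|_{L^{2q}}^2 .$$
The induction hypothesis and Lemma 3 bound this by $C_q\iota(w)^2$. The mean is at most $\iota(w)$ in absolute value, so (3) follows.

**Step 2: part (a).** Let $V=B^{(K)}(x_\rho)^Tv$, with $K\le L$ and $v$ deterministic. By (1), (3) and Lemma 3,
$$\|\nabla^2f_w(x)V\|_{L^q}^2\le C\sum_{(I,j)\in\mathcal N}\|F^{(I)}_{w,j}\|_{L^{2q}}^2\,\|(B^{(I)}(x)V)_j\|_{L^{2q}}^2\le C_q\,\iota(w)^2\|v\|^2. \tag{4}$$
Taking $K=L$ and $v=u$ proves (a).

**Step 3: part (b).** Put
$$Y^{(I)}_j=\langle\nabla z^{(I)}_j(x),\nabla f_w(x_\rho)\rangle,\qquad \mu_I(q)=\max_{(K,l)\in\mathcal N,\ K<I}\|Y_l^{(K)}\|_{L^q},$$
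where an empty maximum is $0$. Apply (1) to the network truncated at layer $I$, this time using Lemma 3 on the backward vectors. For deterministic $v$ we obtain
$$\big\|\nabla^2\langle v,z^{(I)}\rangle(x)\,\nabla f_w(x_\rho)\big\|_{L^q}\le C_q\|v\|\,\mu_I(2q). \tag{5}$$
The gradient of $Y_j^{(I)}$ has norm at most
$$\|\nabla^2z^{(I)}_j(x)\nabla f_w(x_\rho)\|+\|\nabla^2f_w(x_\rho)\nabla z^{(I)}_j(x)\| .$$
Bound the first term by (5), and the second by (4) and exchangeability. For $(I,j)\in\mathcal N$ we have $|\mathbb EY^{(I)}_j|\le\kappa(w)$, so (2) gives
$$\|Y^{(I)}_j\|_{L^q}\le\kappa(w)+C_q\big(\mu_I(2q)+\iota(w)\big).$$
Since $\mu_1=0$, upward induction gives $\mu_L(q)\le C_q\Delta(w)$ for all $q$. Now (5) with $I=L$ and $v=u$ proves (b). ∎

## B Proofs of the learning results

Constants may now depend on $m$. It suffices to prove each convergence along a subsequence of an arbitrary subsequence. We may thus assume that $\operatorname{Cov}\nu$ converges. In B.1–B.4 we assume (A1)–(A5) and $\Delta(w_a)\to0$.

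### B.1 Preparations

**Operator norm.** Let $\mathbf Z$ be the matrix with independent rows $z_i^t$, for any $t\in[0,1]$. For unit vectors $v,w$, the variable $v^T\mathbf Zw$ is a centered $C$-Lipschitz function of a standard Gaussian vector. Gaussian concentration, a net argument and (A1) give
$$\|\mathbf Z\|_{L^q}\le C\sqrt n\qquad(q\le4n). \tag{6}$$

**A compact domain.** Choose a constant $R_0$ with $\mathbb E\ell(0,y)\le R_0-1$ in both models, and let $\Theta=\{r\le R_0\}$. This compact convex set contains $0$ and lies in a ball of constant radius $R\ge1$ about $0$. Since $r(\hat\theta)\le\mathcal L(0)$, Chebyshev's inequality shows that $\hat\theta,\hat\theta^G\in\Theta$ with probability tending to one.

**Smoothing.** Call $h(s,\nu)\ge0$ *regular* if it is $C^2$, convex in $s$, and for some constants $A,H$,
$$h+\|\nabla h\|^2+\|\nabla^2h\|\le A(1+s^2),\qquad\partial_s^2h\le H(1+s^2).$$
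Let $\mathcal L_h$ be the objective with loss $h$. Constants $C_h$ may depend on $h$.

Let $\ell_j$ be a mollification of $\ell$ at scale $1/j$. By mollifying and cutting off $\eta$, choose $\eta_j\in C_c^\infty$ with $|\eta_j|\le C(1+\|\nu\|)$ and $\eta_j\to\eta$ almost everywhere. Then $h_j(s,\nu)=\ell_j(s,\eta_j(\nu))$ is regular. Under the hypothesis of Theorem 3 we can take $H=\Lambda$ for every $j$.

By (A4), Cauchy–Schwarz and (6),
$$\mathbb E\sup_\Theta|\mathcal L_{h_j}-\mathcal L|\le C\big(1/j+\|\eta_j(\nu)-\eta(\nu)\|_{L^2}\big).$$
By Theorem 2, $\nu$ converges in law to a nondegenerate Gaussian, and its tails are uniformly sub-Gaussian. Since $\eta$ is continuous almost everywhere, there are $\epsilon_j\to0$ such that, in both models,
$$\limsup_n\ \mathbb E\sup_\Theta|\mathcal L_{h_j}-\mathcal L|\le\epsilon_j. \tag{7}$$

**Lemma 4.** *Let $\epsilon,\delta\in(0,1)$.*

(a) *There is a set $\mathcal V_\epsilon$ of at most $CM/\epsilon$ vectors, of norm at most a constant $C_0$, such that $\Delta(w)\le\max_{v\in\mathcal V_\epsilon}|\langle v,w\rangle|+\epsilon\|w\|$ for all $w$.*

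(b) *There is a set $\mathcal U\subset\mathbb R^p$ of vectors of norm at most $2R$, with $\log|\mathcal U|\le C\delta^{-2}\log(CM/\delta)$, such that the sets*
$$S_\delta(u)=\{\theta\in\Theta:\Delta(\theta-u)\le\delta\},\qquad u\in\mathcal U,$$
*are nonempty and cover $\Theta$.*

*Proof.* (a) By definition, $\Delta(w)$ is the supremum of $|\langle v,w\rangle|$ over the vectors $\mathbb EF^{(L,I)}e_j$ and $\mathbb E[B^{(L)}(x)\nabla z_j^{(I)}(x_\rho)]$, for $(I,j)\in\mathcal N$. These have bounded norm.

Put $\rho=\cos\vartheta$. The derivative of $x_\rho$ in $\vartheta$ is a standard Gaussian vector independent of $x_\rho$. By Lemma 2, $\nabla^2z_j^{(I)}$ has Frobenius norm at most $C$. Hence the second family is $C$-Lipschitz in $\vartheta$, and a grid in $\vartheta$ suffices.

(b) We use an energy decrement argument, as in weak regularity [6]. Take $\epsilon=\delta/(2R)$ and project $\mathcal V_\epsilon$ onto $\mathbb R^p$. Start from $\theta'=\theta\in\Theta$. While some $v\in\pm\mathcal V_\epsilon$ has $\langle v,\theta'\rangle>\delta/2$, subtract $\delta v/(2C_0^2)$ from $\theta'$.

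Each step lowers $\|\theta'\|^2$ by at least $\delta^2/(4C_0^2)$. The process thus stops after at most $C\delta^{-2}$ steps, with $\|\theta'\|\le R$ and $\Delta(\theta')\le\delta$. Let $\mathcal U$ be the set of all resulting differences $\theta-\theta'$. ∎

Below, $\chi(\theta)$ denotes an entry of $Q(\theta)$ and $\gamma\in[0,1]$. Each such $\chi$ is convex, and it is bounded by $C$ and $C$-Lipschitz on $\Theta$.

**Lemma 5.** *Let $h$ be regular and let $S_1,\dots,S_J\subset\Theta$ be deterministic nonempty compact sets, with $2+\log J\le n$. Put $V_i=\min_{S_i}(\mathcal L_h+\gamma\chi)$. In either model,*
$$\mathbb E\max_i|V_i-\mathbb EV_i|\le C_h\sqrt{(2+\log J)/n}.$$

*Proof.* Each $V_i$ is a locally Lipschitz function of the underlying standard Gaussian vectors, with gradient norm at most $C_hn^{-1/2}(1+\|\mathbf Z\|/\sqrt n)$. By (2) and (6), $\|V_i-\mathbb EV_i\|_{L^q}\le C_h\sqrt{q/n}$ for $2\le q\le n$. Take $q=2+\log J$. ∎

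### B.2 Comparing the two models

**Lemma 6.** *Let $h$ be regular. Suppose $\|u\|\le2R$, $\max_a\Delta(w_a)\le\delta$, and $S=S_\delta(u)$ is nonempty. Then*
$$\Big|\mathbb E\min_S(\mathcal L_h+\gamma\chi)-\mathbb E\min_S(\mathcal L^G_h+\gamma\chi)\Big|\le CH\|u\|^2+\omega_h(\delta),$$
*where $\omega_h$ depends only on $h,L,\Lambda,m$, and $\omega_h(\delta)\to0$ as $\delta\to0$.*

*Proof.* The set $S$ is compact and convex. Let $\pi$ be the uniform probability measure on $S$ within its affine hull. Let $\mathcal E$ be the objective $\mathcal L_h+\gamma\chi$ computed from the rows $z_i^t$. For $\beta\ge2$ define
$$\Phi=-\frac1{\beta n}\log\int e^{-\beta n\mathcal E}\,d\pi .$$

**Step 1: removing the temperature.** Shrink $S$ by the factor $1/\beta$ toward a minimizer of $\mathcal E$. The resulting set has measure at least $\beta^{-p}$. On it, convexity gives $\mathcal E\le\min_S\mathcal E+(\max_S\mathcal E-\min_S\mathcal E)/\beta$. With (6) and $p\le\Lambda n$, this yields
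$$0\le\mathbb E\big[\Phi-\min_S\mathcal E\big]\le C_h\beta^{-1}\log\beta. \tag{8}$$

**Step 2: interpolation.** Let $[\,\cdot\,]$ denote the average under the Gibbs measure proportional to $e^{-\beta n\mathcal E}\pi$, and let $\theta,\theta'$ be independent draws from it. Let $U$ be the matrix with columns $\theta,w_1,\dots,w_m$. Put $s_i=\langle\theta,z_i^t\rangle$ and $s_i'=\langle\theta',z_i^t\rangle$. A subscript $i$ on $h$ or its derivatives means evaluation at $U^Tz_i^t$.

Applying Lemma 1(a) to each row gives
$$\frac d{dt}\mathbb E\Phi=\frac1{2n}\sum_i\mathbb E\Big\langle[U\nabla^2h_iU^T]-\beta\operatorname{Cov}(U\nabla h_i),\ \tau_i-\Sigma\Big\rangle, \tag{9}$$
where the covariance is taken under the Gibbs measure. Write the first column of $U$ as $(\theta-u)+u$ and expand.

**Step 3: terms with $u$ on both sides.** For row $i$ these sum to $c_i\,u^T(\tau_i-\Sigma)u$, where
$$c_i=[\partial_s^2h_i]-\beta\operatorname{Var}(\partial_sh_i).$$
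Replace $s_i$ by $s_i+a$ in the $i$-th loss. Then $c_i$ is the second derivative of $n\Phi$ at $a=0$. The objective is jointly convex in $(\theta,a)$. Marginals of log-concave functions are log-concave [13], so $\Phi$ is convex in $a$. Hence
$$0\le c_i\le H[1+s_i^2].$$
By (6), these terms contribute at most $CH\|u\|^2$ to (9) in absolute value, *uniformly in $\beta$*.

**Step 4: the other terms.** Let $X_i$ be the sum of $|v^T(\tau_i-\Sigma)v'|$ over all ordered pairs from the list $\theta-u,\ \theta'-u,\ w_1,\dots,w_m,\ u$, except the pair $(u,u)$. Always $X_i\le C$. Each pair contains a vector of coherence at most $\delta$. Lemma 1(b) and both parts of Theorem 1 therefore give
$$\|X_i\|_{L^2}\le C\delta\qquad\text{for fixed }\theta,\theta'\in S. \tag{10}$$
The remaining terms for row $i$ are bounded by $C_h\beta\,\mathbb E[(1+s_i^2+s_i'^2)X_i]$.

Let $[\,\cdot\,]_i$ be the Gibbs average with the $i$-th loss removed. This measure is independent of $(x_i,g_i)$. For fixed $\theta$, the variable $s_i$ is sub-Gaussian. So for a small constant $c$, the variable $Y_i=1+\log[e^{cs_i^2}]_i$ satisfies $\mathbb Ee^{Y_i}\le C$.

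Since $h\ge0$, Jensen's inequality bounds the density of the full Gibbs measure relative to the reduced one:
$$\frac{e^{-\beta h_i}}{[e^{-\beta h_i}]_i}\le e^{\beta[h_i]_i}\le e^{C_h\beta Y_i}.$$
A second use of Jensen's inequality gives $e^{c[s_i^2]}\le[e^{cs_i^2}]\le e^{(C_h\beta+1)Y_i}$. Thus $[s_i^2]\le C_h\beta Y_i$.

Fix $T\ge1$. On the event $Y_i\le T$, pass to the reduced measure and use (10) with Cauchy–Schwarz. On its complement, use $X_i\le C$ and $\mathbb E(Y_i\mathbf 1_{Y_i>T})\le C/T$. This gives
$$\mathbb E[(1+s_i^2+s_i'^2)X_i]\le C_h\big(e^{C_h\beta T}\delta+\beta/T\big).$$

Integrating (9) and using (8) at both ends proves the lemma with
$$\omega_h(\delta)=C_h\inf_{\beta\ge2,\ T\ge1}\Big(\frac{\log\beta}\beta+\frac{\beta^2}T+\beta e^{C_h\beta T}\delta\Big).$$
Choosing $\beta$ large, then $T$ large, then $\delta$ small shows that $\omega_h(\delta)\to0$. ∎

### B.3 Transferring incoherence

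Define the cost of requiring incoherence by
$$\Gamma_h(\delta)=\limsup_n\ \mathbb E\Big(\min_{S_\delta(0)}\mathcal L_h-\min_\Theta\mathcal L_h\Big).$$
We write $\Gamma(\delta)$ for the same quantity with the original loss. Both are nonincreasing in $\delta$, and (7) gives $|\Gamma-\Gamma_{h_j}|\le2\epsilon_j$.

In either model,
$$\Delta(\hat\theta)\to0\text{ in probability}\iff\Gamma(\delta)=0\text{ for all }\delta>0. \tag{11}$$
For the forward direction, the difference of minima vanishes when $\hat\theta\in S_\delta(0)$. It is also at most $\mathcal L(0)$, which is bounded in $L^2$. For the converse, strong convexity shows that the distance from $\hat\theta$ to $S_\delta(0)$ tends to zero in probability.

**Lemma 7.** *For regular $h$ and $\alpha,\delta\in(0,1)$,*
$$\Gamma_h(\delta)\le CH\alpha+\frac{\Gamma_h^G(\delta)+2\omega_h(\delta)}\alpha .$$
*The same holds with the two models exchanged.*

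*Proof.* Let $V(u)=\mathbb E\min_{S_\delta(u)}\mathcal L_h$. The constraint is jointly convex in $(\theta,u)$, so $V$ is convex. It is finite on the segment from $0$ to any $u\in\mathcal U$. For large $n$, Lemma 6 applied at $\alpha u$ and at $0$ gives
$$V(\alpha u)-V(0)\ge\mathbb E\min_\Theta\mathcal L_h^G-V^G(0)-CH\alpha^2-2\omega_h(\delta).$$
Convexity gives $V(u)-V(0)\ge(V(\alpha u)-V(0))/\alpha$. Finally, Lemmas 4(b) and 5, with $\log M=o(n)$, give
$$\mathbb E\min_\Theta\mathcal L_h\ge\min_{u\in\mathcal U}V(u)-o(1).$$
Combining these three inequalities proves the claim. The argument is symmetric in the two models. ∎

**Lemma 8.** *If $\Delta(\hat\theta)$ and $\Delta(\hat\theta^G)$ both tend to zero in probability, then Gaussian equivalence holds.*

*Proof.* Let $E_\gamma=\min_{S_\delta(0)}(\mathcal L+\gamma\chi)$. By (7), Lemma 5, and Lemma 6 with $u=0$,
$$\limsup_n\ \mathbb E|E_\gamma-E^G_\gamma|\le2\epsilon_j+\omega_{h_j}(\delta).$$
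With probability tending to one, $\hat\theta\in S_\delta(0)$. In that case $E_0=\min\mathcal L$. Strong convexity and the Lipschitz bound on $\chi$ then give
$$-C\gamma^2\le E_\gamma-E_0-\gamma\chi(\hat\theta)\le0 .$$
The same holds in the Gaussian model. Let $n\to\infty$, $\delta\to0$, $j\to\infty$ and $\gamma\to0$, in this order. We obtain $\min\mathcal L-\min\mathcal L^G\to0$ and $Q(\hat\theta)-Q(\hat\theta^G)\to0$ in probability.

For the test errors, pass to a subsequence along which, almost surely, both minimizers eventually lie in $\Theta$, $\Delta(\hat\theta)\to0$, and $Q(\hat\theta)-Q(\hat\theta^G)\to0$. Fix such an outcome, and take any further subsequence along which $Q(\hat\theta)$ has a limit $Q_\infty$.

By Theorem 2, the joint law of the prediction and $\nu$ on a fresh sample converges to $N(0,Q_\infty)$ in both models. The tails are uniformly sub-Gaussian. Each test function in Definition 2 is continuous almost everywhere for this limit law. The two test errors therefore have the same limit. ∎

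### B.4 Proof of Theorem 3

Suppose $\Delta(\hat\theta^G)\to0$ in probability. By (11), $\Gamma^G=0$, so $\Gamma^G_{h_j}\le2\epsilon_j$. For $\delta\le\delta_0$, Lemma 7 with $H=\Lambda$ gives
$$\Gamma(\delta_0)\le\Gamma(\delta)\le2\epsilon_j+C\alpha+\frac{2\epsilon_j+2\omega_{h_j}(\delta)}\alpha .$$
Let $\delta\to0$, then $j\to\infty$, then $\alpha\to0$. This shows $\Gamma=0$, and (11) gives $\Delta(\hat\theta)\to0$ in probability. The converse is symmetric. Lemma 8 completes the proof. ∎

### B.5 Proof of Theorem 4

**Step 1: the target.** Let $w_1=(0,\theta_*,0)$. By Lemma 4(a), for every $\epsilon\in(0,1)$,
$$\mathbb E\Delta(w_1)\le\epsilon+C\sqrt{\log(CM/\epsilon)/k}.$$
So $\Delta(w_1)\to0$ in probability. The noise field has coherence zero. Chebyshev's inequality for Gaussian quadratic forms shows that (A2) holds with probability tending to one.

**Step 2: the Gaussian minimizer.** Fix a regular $h$, and let $\theta_h$ minimize $\mathcal L_h^G$ over $\Theta$. For $v\in\mathcal V_\epsilon$ put
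$$V_v^\pm=\min\{\mathcal L_h^G(\theta):\theta\in\Theta,\ \pm\langle v,\theta\rangle\ge0\}.$$
One of these two minima is attained at $\theta_h$. The other is attained at a point $\theta'$ with $|\langle v,\theta_h\rangle|\le C_0\|\theta_h-\theta'\|$. Strong convexity therefore gives
$$\langle v,\theta_h\rangle^2\le C\,|V_v^+-V_v^-| .$$

Change the signs of $\theta_*$ and of both Gaussian feature blocks, and keep the noise. This preserves the joint law and every $\nu_i$. Since $r$ is even, it exchanges $V_v^+$ and $V_v^-$. Hence $\mathbb EV_v^+=\mathbb EV_v^-$, where the expectation includes $\theta_*$.

Lemma 5 remains valid when $\sqrt k\,\theta_*$ is included among the Gaussian variables. Indeed, since $k\ge n/\Lambda$, the gradient bound becomes
$$C_hn^{-1/2}\big(1+\|\theta_*\|+\|\mathbf Z\|/\sqrt n\big)^2,$$
whose $L^q$ norm is at most $C_hn^{-1/2}$ for $q\le n$. It follows that $\mathbb E\max_{v\in\mathcal V_\epsilon}\langle v,\theta_h\rangle^2\to0$. As $\epsilon$ is arbitrary, $\mathbb E\Delta(\theta_h)\to0$.

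**Step 3: conclusion.** By a diagonal argument, pass to a subsequence along which the following hold almost surely:

- (A2) holds for large $n$;
- $\Delta(w_1)\to0$;
- $\mathbb E(\Delta(\theta_{h_j})\mid\theta_*)\to0$ for every $j$.

Condition on such a sequence of readouts, so that B.1–B.3 apply. As in the forward direction of (11), $\Gamma^G_{h_j}=0$ for every $j$. Apply Lemma 7 with $j$ fixed, letting $\delta\to0$ and then $\alpha\to0$. By monotonicity in $\delta$, this gives $\Gamma_{h_j}=0$.

Letting $j\to\infty$ gives $\Gamma=\Gamma^G=0$. By (11) and Lemma 8, Gaussian equivalence holds conditionally on the readouts. Dominated convergence removes the conditioning. ∎
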